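# Learning Network Graph of SIR Epidemic Cascades Using Hitting Sets: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Shen and Chen state that minimal hitting sets recover any n-node graph from O(log n) SIR cascades, whatever its degrees. This statement is false, so it cannot be proved at full strength. We show that, for fixed seed and edge probabilities, every estimator needs a number of cascades exponential in the maximum indegree d. An arbitrary minimal hitting set can also fail on a graph with one edge. We then give a short proof of a corrected statement: if nodes are pruned in the order of a simple count, O(log n) cascades suffice for fixed d, seed probability and minimum edge probability. Finally, a greedy algorithm attains the originally stated bound up to a constant factor when the seed probability is at most 1/2 and its product with d is bounded.**

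***Index Terms*—SIR cascades, graph recovery, minimal hitting set, sample complexity**

## I. Introduction

An epidemic leaves a record of the network it travels on, since a node infected at time t ≥ 1 has a parent infected at time t − 1. Each such infection therefore gives a set that the parents of the node must hit. Li, Shen and Chen [1] estimate the parents by a minimal hitting set of these sets, and call this algorithm MHS.

Write $a=p_{init}$ for the seed probability and $p=p_{min}$ for the lower bound on the edge probabilities. The main theorem of [1, Section IV] says that, on every graph, both MHS and the minimum hitting set algorithm are exactly correct with probability at least $1-\delta$ once the number $m$ of cascades reaches

$$m_0=\frac{\log(n^2/\delta)}{-\log(1-ap)}.\tag{1}$$

**We do not prove this theorem, because it is false.** Take $a=0.3$ and all edge probabilities $0.8$, as in the experiments of [1], with $n=100$ and $\delta=0.1$. Formula (1) asks for 42 cascades. Section V gives two graphs such that every estimator using 42 cascades fails on one of them with probability above 0.49.

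The statement needs two changes: the bound must depend on the maximum indegree $d$, and the minimal hitting set must be chosen with some care. We prove that the following sample sizes suffice on every graph of indegree at most $d$.

1) For MHS with a sorted pruning order, $4\log(n^3/\delta)/(ap^2(1-a)^{d+1})$. This is our replacement for the main theorem. Its proof, in Sections III-B and IV-B, uses only Markov's inequality and a union bound.

2) For the minimum hitting set algorithm, $(1+apd)\log(2n^3/\delta)/(ap(1-a)^{d+1})$.

3) For a greedy algorithm, $12(1+2ad)16^{ad}\,m_0$, provided $a\le1/2$.

The first and third algorithms run in polynomial time. None of the three uses a threshold or needs to know $a$, $p$ or $d$.

Section II gives the model, and Section III the estimators. Section IV proves the sufficient conditions, and Section V the lower bounds. Section VI compares them, Section VII reviews related work, and Section VIII concludes.

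## II. Preliminaries

### A. System Model

We use the model of [1], [2]. Table I collects the notation. Logarithms are natural.

TABLE I: Notations

| Parameter | Description |
|---|---|
| $G=(V,E)$ | Directed graph on $n$ nodes, without loops |
| $\mathscr V_j$ | Set of parents of node $j$ |
| $d$ | Upper bound on the indegrees, $1\le d<n$ |
| $a$ | Seed probability, $0<a<1$ |
| $p,\ p_{max}$ | Bounds $0<p\le p_{kj}\le p_{max}\le1$ on edge probabilities |
| $m$ | Number of cascades |
| $\delta$ | Allowed error probability, $0<\delta<1$ |

*1) Epidemic Model:* A cascade is generated by independent coins. Each node is a *seed* with probability $a$, and each edge $(k,j)$ is *live* with probability $p_{kj}$. The infection time $t_j$ is the length of a shortest live path from a seed to $j$, or $\infty$ if there is none. This is the SIR process in which a node is infectious for one step.

We say that $k$ *fires at* $j$ if $k$ is a seed and $(k,j)$ is live. Thus $t_j=1$ exactly when $j$ is not a seed and some parent fires at it.

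*2) Observation Model:* We observe the times $t_j^u$ of all nodes in independent cascades $u=1,\dots,m$.

### B. Graph Estimation

An estimator maps the observations to a graph $\hat G$, and its error probability is $P_e=\mathbb P(\hat G\ne G)$. For each cascade with $1\le t_j^u<\infty$, let

$$S_j^u=\{i:t_i^u=t_j^u-1\},$$

and let $\mathscr C_j$ be the collection of these sets. A *hitting set* meets every member of $\mathscr C_j$. It is *minimum* if it has the least size, and *minimal* if no proper subset is a hitting set. The set $\mathscr V_j$ is always a hitting set. Node $j$ lies in no member of $\mathscr C_j$, and "non-parent" below always excludes $j$.

Call a cascade a *witness* for the edge $(k,j)$ if $t_j=1$ and $k$ is the only parent of $j$ that is a seed. Then $S_j^u\cap\mathscr V_j=\{k\}$. A cascade is a witness with probability

$$a\,p_{kj}(1-a)^{|\mathscr V_j|}\ \ge\ a\,p_{kj}(1-a)^d.\tag{2}$$

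## III. Single Graph Estimator

### A. Minimum Hitting Set based Approach

This estimator returns any minimum hitting set of $\mathscr C_j$ as the parental set of $j$.

The analysis in [1, Formulas (1) and (4)] bounds the probability of omitting a parent $k$ by the probability that $k$ never infects $j$. This is the faulty step. An infection by $k$ puts $k$ in some $S_j^u$, but the estimate may hit that set at another node.

### B. Minimal Hitting Set based Approach

*Pruning* starts from $H=V\setminus\{j\}$, scans the nodes once, and deletes a node whenever the rest of $H$ still hits $\mathscr C_j$. A retained node is the only element of $H$ in some member of $\mathscr C_j$, so the output is minimal.

The scanning order matters. Suppose that the only edge is $(1,2)$ and that nodes are scanned by increasing label, as suggested in [1, Section V]. Node 1 is retained as a parent of node 2 only if some $S_2^u$ equals $\{1\}$. This requires a cascade with no other seed, so the success probability is at most $m(1-a)^{n-1}$. For fixed $a$, exponentially many cascades are needed even though $d=1$.

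We therefore count how often $j$ escapes infection while $i$ is a seed:

$$F_{ij}=\bigl|\{u:\ t_i^u=0,\ t_j^u>1\}\bigr|,$$

where $t_j^u=\infty$ is included. **Sorted MHS** prunes in decreasing order of $F_{ij}$, breaking ties arbitrarily. It returns $\mathscr V_j$ whenever

(i) $F_{ij}>F_{kj}$ for every non-parent $i$ and every parent $k$, and

(ii) every edge into $j$ has a witness.

Indeed, by (i) the non-parents are scanned first. Each is deleted, because the parents remain and form a hitting set. Then $H=\mathscr V_j$, and by (ii) nothing more can be deleted.

### C. Greedy Approach

This estimator uses only the sets $S_j^u$ with $t_j^u=1$, counted with multiplicity. It repeatedly picks the node lying in the most sets not yet hit, breaking ties by label, and stops when all are hit. It is the greedy algorithm of [2] restricted to the first time step.

## IV. Sufficient Conditions

In this section, $G$ is any graph of indegree at most $d$.

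### A. Minimum Hitting Set based Algorithm

We bound the probability that some wrong set, no larger than $\mathscr V_j$, hits $\mathscr C_j$.

Fix $H\subseteq V\setminus\{j\}$ with $H\ne\mathscr V_j$ and $|H|\le|\mathscr V_j|$. It omits $s$ parents for some $1\le s\le d$, and contains at most $s$ non-parents. For each $s$ there are at most $n^{2s}$ such sets.

The set $H$ fails to hit $\mathscr C_j$ if, in some cascade, an omitted parent fires at $j$ while $H\cup\{j\}$ contains no seed. Since $(1-x)^s\le1/(1+sx)$ on $[0,1]$, each cascade does this with probability at least

$$(1-a)^{d+1}\bigl(1-(1-ap)^s\bigr)\ge s\gamma,\qquad \gamma=\frac{ap(1-a)^{d+1}}{1+apd}.$$

Hence $P_e\le n\sum_{s\ge1}(n^2e^{-m\gamma})^s$, which is at most $\delta$ when $n^2e^{-m\gamma}\le\delta/(2n)$. Therefore, **the minimum hitting set algorithm has $P_e\le\delta$ whenever**

$$m\ge\frac{(1+apd)\log(2n^3/\delta)}{ap(1-a)^{d+1}}.\tag{3}$$

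### B. Minimal Hitting Set based Algorithm

We bound the probability that condition (i) or (ii) of Section III-B fails.

Fix a parent $k$ and a non-parent $i$ of $j$. The difference $F_{ij}-F_{kj}$ is a sum of $m$ independent terms in $\{-1,0,1\}$. A term is $+1$ when $i$ is a seed, $k$ is not, and $t_j>1$. This has probability

$$\alpha=a(1-a)^2\prod_{l\in\mathscr V_j\setminus\{k\}}(1-ap_{lj})\ \ge\ a(1-a)^{d+1}.$$

A term is $-1$ with probability $\alpha(1-p_{kj})$, because with the roles exchanged the edge $(k,j)$ must also fail. Markov's inequality with $\theta=1-p/2$ gives

$$\begin{aligned}\mathbb P(F_{ij}\le F_{kj})&\le\mathbb E\,\theta^{F_{ij}-F_{kj}}\\&\le\bigl(1+\alpha(\theta-1)+\alpha(1-p)(\theta^{-1}-1)\bigr)^m\\&=\Bigl(1-\frac{\alpha p^2}{4\theta}\Bigr)^m\le e^{-map^2(1-a)^{d+1}/4}.\end{aligned}$$

By (2), the last expression also bounds the probability that $(k,j)$ has no witness. There are fewer than $n^2$ edges, and each contributes fewer than $n$ of these bad events. Therefore, **sorted MHS has $P_e\le\delta$ whenever**

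$$m\ge\frac{4\log(n^3/\delta)}{ap^2(1-a)^{d+1}}.\tag{4}$$

For fixed $a$, $p$ and $d$, this is $O(\log n)$.

### C. Greedy Algorithm

We now recover the factor $1/p$ of Formula (1) with a polynomial time algorithm. Put $b=(1-a)^d$. Fix $j$, and list its parents in a fixed order of non-increasing $p_{kj}$.

(i) *The bad events.* Take a parent $k$, a non-parent $i$, and an integer $0\le s<|\mathscr V_j|$. Run $s$ greedy steps, allowing only unpicked nodes of $\mathscr V_j\setminus\{k\}$. Let $U$ consist of the cascades with $t_j=1$ in which no picked node, and no parent listed before $k$, is a seed. Let $A_{iks}$ be the event that $i$ is a seed in at least as many cascades of $U$ as $k$ is.

Suppose that every edge into $j$ has a witness. If the actual algorithm picks only parents, it cannot stop before picking all of them, so it is correct. Otherwise, let $i$ be the first non-parent picked, say at step $s+1$. Some parent is still unpicked, since $\mathscr V_j$ hits every set. Let $k$ be the first such parent in the list. The first $s$ picks agree with the restricted run, and $U$ is exactly the set of cascades with $t_j=1$ not yet hit. Since $i$ was preferred to $k$, the event $A_{iks}$ occurs.

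(ii) *Their probability.* In every cascade, condition on whether $t_j=1$ and, for each parent $l\ne k$, on the coins of $l$ and $(l,j)$. This determines $U$ and leaves the cascades independent.

In a cascade of $U$, let $X_i$ and $X_k$ indicate that $i$ and $k$ are seeds. They are conditionally independent, and $X_i$ has mean $a$. If a parent other than $k$ fires at $j$, then $X_k$ also has mean $a$. Otherwise $X_k=1$. For $\eta>0$ and $c=(1-a)\eta/(1+\eta)$, the conditional mean of $(1+\eta)^{X_i-X_k}$ in these two cases is

$$(1+a\eta)\Bigl(1-\frac{a\eta}{1+\eta}\Bigr)=1+a\eta c\qquad\text{and}\qquad\frac{1+a\eta}{1+\eta}=1-c.$$

Let $L$ count the cascades in which a parent listed after $k$ fires at $j$, and let $W$ count the witnesses for $(k,j)$. The first case occurs at most $L$ times in $U$. Every witness lies in $U$ and belongs to the second case. By Markov's inequality,

$$\mathbb P(A_{iks})\le\mathbb E\bigl[(1+a\eta c)^L(1-c)^W\bigr].$$

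A cascade counts toward $L$ with probability at most $d\,ap_{kj}$, toward $W$ with probability at least $b\,ap_{kj}$, and never toward both. Choose $\eta=b/(2ad)$, so that $c\ge(1-a)b/(1+2ad)$. Independence of the cascades gives

$$\mathbb P(A_{iks})\le\bigl(1-c\,ap_{kj}(b-ad\eta)\bigr)^m\le\exp\Bigl(-\frac{map(1-a)b^2}{2+4ad}\Bigr).$$

By (2), this also bounds the probability that $(k,j)$ has no witness. Over all $j$ there are at most $n^4$ bad events. Therefore, **the greedy algorithm has $P_e\le\delta$ whenever**

$$m\ge\frac{(2+4ad)\log(n^4/\delta)}{ap(1-a)^{2d+1}}.\tag{5}$$

Now let $a\le1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $(1-a)^{-2d-1}\le2\cdot16^{ad}$ and $-\log(1-ap)\le ap\log4$. Also $\log(n^4/\delta)\le2\log(n^2/\delta)$. So the right side of (5) is at most $12(1+2ad)16^{ad}\,m_0$.

## V. Lower Bounds

We show that no estimator, even a randomized one, avoids the dependence on $d$.

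Split $V$ into $d$ sources, one of them called $k$, and $N=n-d$ sinks. Join every source other than $k$ to every sink by an edge of probability $p_{max}$. For a set $B$ of sinks, form $G_B$ by adding the edges $(k,j)$, $j\in B$, each of probability $p$. Generate the cascades of all the graphs $G_B$ from the same coins, including a coin for every possible edge $(k,j)$.

Say that a cascade *exposes* a sink $j$ if $j$ is not a seed, $k$ is a seed, the coin of $(k,j)$ is live, and no other source fires at $j$. This has probability

$$q=ap(1-a)(1-ap_{max})^{d-1}.\tag{6}$$

Let $Z$ be the event that some sink is never exposed.

(i) If $j$ is never exposed, adding or deleting $(k,j)$ changes no observed time. So, on $Z$, the graphs $G_B$ fall into pairs with identical observations, and an estimator is wrong on at least half of them. Averaging over $B$, **every estimator has, on some $G_B$,**

$$P_e\ge\tfrac12\mathbb P(Z)\ge\tfrac12(1-q)^m\ge\tfrac12(1-mq).\tag{7}$$

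Take $d=n-1$, so that there are two graphs, and fix $a$, $p$ and $p_{max}$. If $m$ is polynomial in $n$, the right side of (7) tends to $1/2$. This disproves the main theorem of [1], even if edge directions are ignored. In the example of Section I, $q=0.168\cdot0.76^{98}<10^{-12}$, and so $P_e>0.49$.

(ii) To obtain a factor $\log N$, assume $p\le1/2$ and suppose that $3mq\le\log N$. Given the seed coins of the sources, different sinks are exposed independently. Cascade $u$ exposes each with a common conditional probability $x_u\le1/2$, where $\mathbb Ex_u=q$.

By Markov's inequality, $\sum_ux_u\le2mq$ with probability at least $1/2$. In that case each sink remains unexposed with conditional probability

$$\prod_u(1-x_u)\ge4^{-2mq}\ge1/N.$$

Hence $\mathbb P(Z)\ge(1-e^{-1})/2>2/7$, and $P_e>1/7$ on some $G_B$.

An estimator with $P_e\le\delta\le1/7$ on every $G_B$ thus needs $3mq>\log N$. By (7) and $1-q\ge4^{-q}$, it also needs $mq\log4\ge\log(1/(2\delta))$. Adding the two inequalities, **for $p\le1/2$ and $\delta\le1/7$, error at most $\delta$ on all graphs of indegree at most $d$ requires**

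$$m\ge\frac{\log\bigl((n-d)/(2\delta)\bigr)}{5ap(1-a)(1-ap_{max})^{d-1}}.\tag{8}$$

## VI. Performance Comparison Discussion

(i) **Upper and lower bounds.** Consider edge probabilities in $[p,1]$, with $a,p\le1/2$, $\delta\le1/7$ and $d\le n/2$. Then (8) has order $\log(n/\delta)/(ap(1-a)^d)$.

(1) Sorted MHS is within a factor $O(1/p)$ of optimal, uniformly in $n$, $\delta$, $a$ and $d$.

(2) The minimum hitting set algorithm is within a factor $O(1+apd)$.

(3) The lower bound is $\Omega(e^{ad}m_0)$. So, in this range, $O(m_0)$ cascades suffice if and only if $ad$ is bounded, and the greedy algorithm then attains this order.

(ii) **Earlier guarantees.** Netrapalli and Sanghavi [2] prove that their greedy algorithm succeeds with $O(d\log(n/\delta)/(ap))$ cascades. They assume a tree, correlation decay, and a sufficiently small $a=O(p/d)$. Formula (5), for the first-step variant, holds on all graphs and saves the factor $d$ in their regime.

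Zhang *et al.* [3, Theorem 2] recover the graph from $O(\log(n/\delta)/(\rho^2p^2a^3))$ cascades when $a\le1/2$ and $\mathbb P(t_j>1)\ge\rho$ for all $j$. They estimate three probabilities, control the error in a ratio, and apply a threshold that depends on $p$. Section IV-B needs only a comparison of two counts. On the other hand, their method estimates the edge probabilities and allows unequal seed probabilities, and their bound can be smaller when a node has many weak parents.

## VII. Related Work

The sets $S_j^u$ and the greedy rule appear in Netrapalli and Sanghavi [2], who also prove degree-dependent lower bounds by Fano's inequality. The pruning procedure is from Li *et al.* [1]. Their work builds on Yang *et al.* [4], who use minimum hitting sets to learn interference graphs under degree bounds. Section IV-A is a standard union bound over wrong candidate sets. Hoffmann and Caramanis [5] use such a bound for single-source cascades, and they also recover trees from the order of empirical counts.

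The closest work is that of Zhang *et al.* [3], who use only the first time step and the independence of the seeds. They also remark that, with seed probability $1/2$ and edge probabilities 1, polynomially many cascades cannot distinguish a complete graph from one with an edge removed. That remark already conflicts with Formula (1). Section V is a quantitative version of the same obstruction.

The first step of a cascade is a group test with dilution noise [6], [7]. Scoring items by the outcomes of their tests is the idea of the noisy COMP decoder of Chan *et al.* [8], which Arpino *et al.* [7] analyze under dilution. The count $F_{ij}$ is a score of this kind, with pruning taking the place of a threshold. Section IV-C uses the standard leave-one-out device. We are not aware of earlier statements of the guarantees (4) and (5).

## VIII. Conclusions and Future Work

The degree-free bound of [1] fails for every estimator, and arbitrary minimal hitting sets can fail at indegree one. Sorting before pruning restores exact recovery in polynomial time from $O(\log n)$ cascades, for fixed $a$, $p$ and $d$, with a proof of a few lines. We have not settled whether a single polynomial time hitting set algorithm matches (8) up to a constant throughout the range of Section VI.
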